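# DIST-HEDGE: REGRET BOUNDS FROM A SINGLE COVARIANCE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the regret bounds of Sahu and Kar for the distributed sequence prediction algorithm *Dist-Hedge*. The usual analysis first bounds the regret of a centralized forecaster and then bounds an agent's drift from that forecaster. We replace both steps by one covariance inequality, applied once per round. The argument treats fixed and time-varying learning parameters together, and it reduces the network term of the regret by a factor of $4\sqrt N$.

## 1. INTRODUCTION

In prediction with expert advice, a forecaster combines the predictions of $N$ experts and competes with the best of them on an arbitrary sequence of outcomes. The Hedge algorithm does so by weighting each expert exponentially in its cumulative loss (see, for example, [1], [2]). In a network, no single agent need know these losses. In the *Dist-Hedge* algorithm of Sahu and Kar [3], each agent observes one expert and estimates the losses of the others by averaging with its neighbors. Their main result, Theorem 4.1 of [3], bounds the regret of every agent after $T$ rounds by

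$$
\frac{\ln N}{\eta}+\frac{T\eta}{8}+\frac{2T\eta N\sqrt N\,r}{1-r}, \tag{1}
$$

where $\eta>0$ is the learning parameter and $r<1$ is the contraction factor of the averaging step. Theorem 4.2 of [3] is a companion bound that holds uniformly over time.

In this paper, we prove (1) for every $\eta>0$ by comparing the agent's estimate directly with the points of the segment joining two consecutive cumulative loss vectors. The terms $T\eta/8$ and the network term then come out of the same integral. Apart from calculus and linear algebra, the proof uses only the Cauchy–Schwarz and Jensen inequalities.

The proof in [3] introduces a centralized forecaster, bounds the unnormalized weights from both sides, passes to normalized weights, and applies Hoeffding's lemma. A further calculation handles time-varying parameters. The shortest earlier route to (1) that we know of has three parts: a consensus estimate, the classical Hedge bound [2, Theorem 2.2], and the drift lemma of Bar-On and Mansour [4, Lemma 2]. We keep the first part and replace the other two by one inequality. Its proof is the variance computation that already underlies Hoeffding's lemma, with a covariance in place of the variance. Thus inexact losses require no argument beyond the one needed for exact losses.

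The individual ideas have precedents. Interpolating the cumulative losses is due to Sorin [5]. Kwon and Mertikopoulos [6], whose proof is the closest to ours, combine it with a Lipschitz bound obtained from convex duality to analyze a forecaster with exact losses. György and Joulani [7] merge the ordinary regret and the cost of delays into one drift term by comparing with a forecaster that looks a full round ahead. Our inequality (5) is known, in a sharper form, as a comparison between total variation and the Hilbert metric [8]. The consensus estimate is standard [9], as is the treatment of decreasing learning parameters [10], [11]. Our contribution is to combine these ideas so that the centralized forecaster and the drift lemma disappear while the constant $1/8$ is kept. None of the cited results is assumed below.

Section 2 analyzes Hedge with inexact losses. Section 3 describes *Dist-Hedge* and bounds its estimation error. Section 4 deduces the main results, and Section 5 concludes.

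**Spectral Graph Theory and Notation.** The agents are the $N\ge2$ vertices of a simple undirected graph $G$, and $\Omega_n$ is the set of neighbors of $n$. The Laplacian $\mathcal L$ of $G$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$, with $\lambda_2>0$ exactly when $G$ is connected. We write $\mathbf e_i$ for the $i$-th unit vector, $\mathbf J=\frac1N\mathbf 1\mathbf 1^\top$, and $\|\cdot\|$ for the spectral norm. The oscillation of $\mathbf v\in\mathbb R^N$ is $\operatorname{osc}(\mathbf v)=\max_i v_i-\min_i v_i$, which is a seminorm.

## 2. ONLINE LEARNING: SEQUENCE PREDICTION

In round $t=1,2,\dots$, expert $i$ predicts $f_{i,t}\in\mathcal D$, the forecaster predicts $\hat p_t\in\mathcal D$, and an outcome $y_t\in\mathcal Y$ is revealed. The assumptions are those of [3].

**Assumption A1.** *For each $y\in\mathcal Y$, the loss $l(\cdot,y):\mathcal D\to[0,1]$ is convex.*

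**Assumption A2.** *The set $\mathcal D$ lies in a vector space and is convex.*

Let $\boldsymbol\ell_t\in[0,1]^N$ have entries $\ell_{i,t}=l(f_{i,t},y_t)$. Let $\mathbf L_t=\sum_{s\le t}\boldsymbol\ell_s$ have entries $L_{i,t}$, with $\mathbf L_0=\mathbf 0$. The regret of the forecaster is

$$
R_T=\sum_{t=1}^T l(\hat p_t,y_t)-\min_i L_{i,T}.
$$

For $\eta>0$ and $\mathbf x\in\mathbb R^N$, define the exponential weights and their potential by

$$
q^\eta_i(\mathbf x)=\frac{e^{-\eta x_i}}{\sum_j e^{-\eta x_j}},\qquad
\Phi_\eta(\mathbf x)=-\frac1\eta\ln\Big(\frac1N\sum_j e^{-\eta x_j}\Big). \tag{2}
$$

Then

$$
\nabla\Phi_\eta=\mathbf q^\eta,\qquad \Phi_\eta(\mathbf 0)=0,\qquad \Phi_\eta(\mathbf x)\le\min_i x_i+\frac{\ln N}{\eta}, \tag{3}
$$

where the inequality follows by keeping only the largest term of the sum. Hedge predicts with the weights $\mathbf q^\eta(\mathbf L_{t-1})$. The next result allows $\mathbf L_{t-1}$ to be replaced by an estimate.

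**Theorem 2.1.** *Assume A1–A2, and let $\eta_1\ge\eta_2\ge\dots>0$. Suppose that $\hat p_t=\sum_i q_i^{\eta_t}(\mathbf x_t)f_{i,t}$, where $\operatorname{osc}(\mathbf x_t-\mathbf L_{t-1})\le\Delta$ for all $t$. Then, for every $T\ge1$,*

$$
R_T\le\frac{\ln N}{\eta_T}+\frac{1+2\Delta}{8}\sum_{t=1}^T\eta_t. \tag{4}
$$

*Proof.* Fix $t$, and write $\eta=\eta_t$, $\mathbf q=\mathbf q^\eta$ and $h(\mathbf x)=\langle\mathbf q(\mathbf x),\boldsymbol\ell_t\rangle$. By (2), the derivative of $h$ in a direction $\mathbf v$ is

$$
\partial_{\mathbf v}h=-\eta\sum_i q_i\,\ell_{i,t}\big(v_i-\langle\mathbf q,\mathbf v\rangle\big)=-\eta\operatorname{Cov}_{i\sim\mathbf q}(\ell_{i,t},v_i).
$$

A random variable confined to an interval of length $b$ stays within $b/2$ of the midpoint, so its standard deviation is at most $b/2$. The Cauchy–Schwarz inequality therefore gives $|\partial_{\mathbf v}h|\le\eta\operatorname{osc}(\mathbf v)/4$ at every point. Hence

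$$
h(\mathbf x_t)\le h(\mathbf z)+\frac\eta4\operatorname{osc}(\mathbf z-\mathbf x_t)\qquad\text{for all }\mathbf z\in\mathbb R^N. \tag{5}
$$

Take $\mathbf z=\mathbf L_{t-1}+u\boldsymbol\ell_t$ with $u\in[0,1]$. Then $\operatorname{osc}(\mathbf z-\mathbf x_t)\le\Delta+u$, and $h(\mathbf z)=\frac{d}{du}\Phi_\eta(\mathbf L_{t-1}+u\boldsymbol\ell_t)$ by (3). Using the convexity of the loss and integrating (5) over $u$, we obtain

$$
l(\hat p_t,y_t)\le h(\mathbf x_t)\le\Phi_{\eta_t}(\mathbf L_t)-\Phi_{\eta_t}(\mathbf L_{t-1})+\frac{\eta_t}{4}\Big(\Delta+\frac12\Big). \tag{6}
$$

Now sum over $t$. For a constant learning parameter, the differences telescope to $\Phi_{\eta_T}(\mathbf L_T)$, and (3) gives (4).

For a non-increasing parameter, note that $e^{-\Phi_\eta(\mathbf x)}$ is the power mean of order $\eta$ of the numbers $e^{-x_j}$, which is non-decreasing in $\eta$ by Jensen's inequality. Thus $\Phi_{\eta_t}(\mathbf L_{t-1})\ge\Phi_{\eta_{t-1}}(\mathbf L_{t-1})$ for $t\ge2$, and the differences still sum to at most $\Phi_{\eta_T}(\mathbf L_T)$. ∎

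The case $\Delta=0$ is the classical Hedge bound. If each expert's losses arrive at most $d_{\max}$ rounds late, we may take $\Delta=d_{\max}$. Tuning $\eta$ then gives the delayed Hedge bound of [3, Theorem 2.1], with $1+2d_{\max}$ in place of $1+8d_{\max}$.

## 3. DISTRIBUTED SEQUENCE PREDICTION

We now recall the algorithm of [3], in which agent $n$ is paired with expert $n$.

**Assumption A3.** *The graph $G$ is connected.*

The agents average with the matrix $\mathbf W=[w_{nm}]=\mathbf I-\delta\mathcal L$, where $\delta=2/(\lambda_2+\lambda_N)$. It satisfies

$$
\mathbf W\mathbf J=\mathbf J\mathbf W=\mathbf J,\qquad r:=\|\mathbf W-\mathbf J\|=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}<1. \tag{7}
$$

Agent $n$ holds a vector $\mathbf S_n(t)\in\mathbb R^N$. It starts from $\mathbf S_n(1)=\mathbf 0$ and follows the *consensus+innovations* update

$$
\mathbf S_n(t+1)=\sum_{m\in\Omega_n\cup\{n\}}w_{nm}\big(\mathbf S_m(t)+\ell_{m,t}\,\mathbf e_m\big). \tag{8}
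$$

Its prediction in round $t$ is

$$
\hat p_{n,t}=\sum_i q_i^{\eta_t}\big(N\mathbf S_n(t)\big)f_{i,t}, \tag{9}
$$

and we denote its regret against the best expert by $R^n_T$.

Each agent is thus a forecaster of the form in Theorem 2.1, with $\mathbf x_t=N\mathbf S_n(t)$, and it remains to find $\Delta$. Unrolling (8) gives $[\mathbf S_n(t)]_i=\sum_{k=1}^{t-1}[\mathbf W^k]_{ni}\,\ell_{i,t-k}$. By (7), $\mathbf W^k-\mathbf J=(\mathbf W-\mathbf J)^k$ for $k\ge1$, so the entries of this matrix have modulus at most $r^k$. Therefore

$$
\big|N[\mathbf S_n(t)]_i-L_{i,t-1}\big|
=N\Big|\sum_{k=1}^{t-1}[\mathbf W^k-\mathbf J]_{ni}\,\ell_{i,t-k}\Big|
\le\frac{Nr}{1-r}, \tag{10}
$$

and we may take $\Delta=2Nr/(1-r)$.

## 4. MAIN RESULTS

We begin with a fixed learning parameter.

**Theorem 4.1.** *Assume A1–A3, and run* Dist-Hedge *(8)–(9) with any constant $\eta>0$. For every agent $n$, every horizon $T\ge1$ and every outcome sequence,*

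$$
R_T^n\le\frac{\ln N}{\eta}+\frac{T\eta}{8}+\frac{T\eta Nr}{2(1-r)}. \tag{11}
$$

*In particular, $R^n_T$ is at most the quantity in (1).*

*Proof.* By (10), Theorem 2.1 applies with $\eta_t=\eta$ and $\Delta=2Nr/(1-r)$. ∎

To compare the tuned bounds, put

$$
\kappa=1+\frac{4Nr}{1-r},\qquad K=1+\frac{16N\sqrt N\,r}{1-r},
$$

so that $\kappa\le K$. For any $C\ge\kappa$, choosing $\eta=\sqrt{8\ln N/(CT)}$ in (11) gives $R_T^n\le\sqrt{CT\ln N/2}$. The case $C=K$ is the tuned bound (25) of [3], and $C=\kappa$ improves it whenever $r>0$.

We turn to bounds that hold uniformly over time. Theorem 4.2 of [3] asserts that $R_T^n\le\sqrt{KT\ln N}$. Its statement prints the parameter $\sqrt{8\ln N/(Kt)}$, whereas its proof uses $\sqrt{4\ln N/(Kt)}$. We treat both.

**Theorem 4.2.** *Assume A1–A3. The following hold for every agent $n$, every $T\ge1$ and every outcome sequence.*

*(i) If $\eta_t=\sqrt{4\ln N/(Ct)}$ with $C\ge\kappa$, for instance $C=K$, then $R^n_T\le\sqrt{CT\ln N}$.*

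*(ii) If $\eta_t=\sqrt{8\ln N/(Kt)}$ and $G$ is not complete, then $R^n_T\le\sqrt{KT\ln N}$.*

*Proof.* Let $\eta_t=\sqrt{a\ln N/(Ct)}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, Theorem 2.1 and (10) give

$$
R_T^n\le\Big(\frac1{\sqrt a}+\frac{\sqrt a\,\kappa}{4C}\Big)\sqrt{CT\ln N}. \tag{12}
$$

Taking $a=4$ proves (i).

If $G$ is not complete, then $\mathbf W-\mathbf J$ has an entry equal to $-1/N$. Hence $Nr\ge1$, which implies $K\ge2\kappa$. For $a=8$ and $C=K$, the factor in parentheses is then at most $1/\sqrt2$, which proves (ii). ∎

**Remark.** The restriction in (ii) cannot be dropped, so the printed 8 in [3] should be read as 4. The following example, which is not needed for the proofs above, uses the alternating-then-constant pattern of [12].

Take two agents joined by an edge, so that $r=0$, $K=1$, and both agents run exact Hedge with $\eta_t=\sqrt{8\ln2/t}$. Let $\mathcal D=[0,1]$, $\mathcal Y=\{0,1\}$ and $l(p,y)=|p-y|$, and let the two experts always predict $0$ and $1$, respectively. The outcomes are $m$ copies of the pair $(1,0)$ followed by $k=\lceil m^{3/4}\rceil$ zeros, so $T=2m+k$. The best expert loses $m$. With $\sigma(z)=1/(1+e^z)$, the regret is

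$$
R^n_T=\sum_{j=1}^m\Big(\frac12-\sigma(\eta_{2j})\Big)+\sum_{j=0}^{k-1}\sigma(j\eta_{2m+j+1}).
$$

Since $\frac12-\sigma(z)\sim z/4$ as $z\to0$, the first sum is asymptotic to $\sqrt{m\ln2}$ as $m\to\infty$. Since $\sigma$ is decreasing and $\int_0^\infty\sigma=\ln2$, the second sum is at least

$$
\frac1{\eta_{2m}}\int_0^{k\eta_{2m}}\sigma(z)\,dz\sim\frac12\sqrt{m\ln2}.
$$

Thus $R^n_T\ge(\frac32-o(1))\sqrt{m\ln2}$, which for large $m$ exceeds $\sqrt{T\ln2}=(\sqrt2+o(1))\sqrt{m\ln2}$.

## 5. CONCLUSION

We have derived the fixed-horizon and time-uniform regret bounds for *Dist-Hedge* from one covariance inequality and a geometric series, with $N$ in place of $N\sqrt N$ in the network term. The communication protocol enters only through the estimate (10). The same proof therefore applies to any protocol that keeps the oscillation of the estimation error bounded, and it would be of interest to determine how small this oscillation can be made with limited communication.
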